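# A reflection coupling for the Gaussian approximation of convolutional neural networks with correlated weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the Wasserstein bound of Alesma (2026) between a random convolutional network with correlated weights and its Gaussian limit. The limit is constructed alongside the network. In each layer, an explicit linear correction produces independent Gaussian channels with exactly the limiting covariance, and their law is identified by a change of sign. The argument uses no matrix square roots, no perturbation inequality, and no property of the Wasserstein distance beyond its definition. It gives the original constants and does not require the limiting kernels to be nonzero.

**Key words:** convolutional neural network, Gaussian limit, Wasserstein distance, coupling, Gaussian regression.

## Introduction

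A neural network with random parameters resembles a Gaussian process once its hidden layers are wide. This goes back to Neal (1996) for one hidden layer, and to Lee et al. (2018) and Matthews et al. (2018) for several. In a convolutional network, the number of channels plays the role of the width. Garriga-Alonso and van der Wilk (2021) identified the limit when the weights within a filter are correlated.

For fully connected networks of width $n$, Basteri and Trevisan (2024) bounded the error in the quadratic Wasserstein distance $\mathcal W_2$ by an explicit multiple of $n^{-1/2}$. Trevisan (2023) improved the rate under a non-degeneracy assumption. Alesma (2026, Theorem 2.1) carried the explicit bound over to convolutional networks with correlated weights and possibly singular kernels. Agazzi, Mosig García, and Trevisan (2026) have since obtained the rate $n^{-1/2}$ for tensor programs, with unspecified constants.

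The central step in the explicit bounds is to compare a Gaussian vector $h$ having a random covariance $\hat K$ with one of covariance $K=\mathbb E\hat K$. Basteri and Trevisan, and Alesma after them, isolate this step with the triangle inequality for $\mathcal W_2$ and freeze $\hat K$ by the convexity of $\mathcal W_2^2$. They bound the remaining distance by $\|\sqrt{\hat K}-\sqrt K\|$ and invoke the perturbation inequality of van Hemmen and Ando (1980). Differences of square roots also enter the proofs of Agazzi, Mosig García, and Trevisan (2026) and Giovagnini, Kotitsas, and Romito (2026, Appendix B), and the central limit theorem of Eldan, Mikulincer, and Zhai (2020).

In this paper, one formula replaces that chain of results. If $\xi$ is an independent Gaussian vector of covariance $K$, then

$$h+(K-\hat K)(K+\hat K)^{-1}(\xi+h)$$

has exactly the law of $\xi$. The correction contains $K-\hat K$ as a factor, so its size is controlled directly by the variance of a sample mean.

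We keep the induction over layers, the splitting of the error into two terms, and the restriction to the range of $K$, all of which come from Basteri and Trevisan (2024). The two counting estimates for patches are those of Alesma (2026). Our contribution is the coupling that makes the other tools unnecessary. Its classical antecedents are described in Remark 2.1.

Section 1 defines the network and its limit. Section 2 states the theorem and gives the whole proof.

## 1 Notation and preliminaries

The model is that of Alesma (2026), written one channel at a time.

### 1.1 Norms and the Wasserstein distance

Write $[\![n]\!]=\{1,\dots,n\}$, and $[\![\boldsymbol F]\!]=[\![F_1]\!]\times\dots\times[\![F_D]\!]$ for $\boldsymbol F\in\mathbb N^D$. The Euclidean and Frobenius norms are both denoted by $\|\cdot\|$, the operator norm by $\|\cdot\|_{\rm op}$, and the sum of the absolute values of the entries by $\|\cdot\|_{1,1}$. The all-ones vector is $\mathbf 1$.

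For a symmetric positive semidefinite matrix $K$, let $\mathcal N(K)$ be the centred Gaussian law with covariance $K$. Let $\lambda_+(K)$ be the least positive eigenvalue of $K$, with $\lambda_+(0)=\infty$.

Put $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$. The distance $\mathcal W_2(Y,Y')$ is the infimum of $\|Y-Y'\|_{L^2}$ over all couplings of the two laws.

### 1.2 Convolutional neural network

Fix a Lipschitz function $\phi\colon\mathbb R\to\mathbb R$, acting entrywise on arrays. Layer $\ell\in\{0,\dots,L\}$ has $C^{(\ell)}$ channels and spatial size $\boldsymbol F^{(\ell)}\in\mathbb N^D$. Fix inputs $\mathcal X=(X_\alpha)_{\alpha\in[\![k]\!]}$ in $\mathbb R^{C^{(0)}\times\boldsymbol F^{(0)}}$. We evaluate the network at all of them together, so a channel of layer $\ell$ is a vector indexed by $S_\ell=[\![\boldsymbol F^{(\ell)}]\!]\times[\![k]\!]$.

The convolution from layer $\ell$ to layer $\ell+1$ has patch size $\boldsymbol P^{(\ell)}$, strides $s_d^{(\ell)}\ge1$, dilations $\delta_d^{(\ell)}\ge1$ and paddings $\pi_d^{(\ell)}\ge0$. At the output position $\boldsymbol q\in[\![\boldsymbol F^{(\ell+1)}]\!]$, the filter entry $\boldsymbol p\in[\![\boldsymbol P^{(\ell)}]\!]$ reads the position

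$$\tilde{\boldsymbol q}(\boldsymbol p)=\Big(s_d^{(\ell)}(q_d-1)+\delta_d^{(\ell)}(p_d-1)-\pi_d^{(\ell)}+1\Big)_{d\in[\![D]\!]}.$$

The *patch matrix* of $x\in\mathbb R^{S_\ell}$ has rows indexed by $S_{\ell+1}$, columns indexed by $[\![\boldsymbol P^{(\ell)}]\!]$, and entries

$$(\Pi^{(\ell)}x)[(\boldsymbol q,\alpha),\boldsymbol p]=x[\tilde{\boldsymbol q}(\boldsymbol p),\alpha].$$

Here and below, an entry whose index is out of range is zero. Each coordinate of $x$ is copied into this matrix at most

$$C^{(\ell)}_{\rm patch}=\max_{\boldsymbol r\in[\![\boldsymbol F^{(\ell)}]\!]}\#\{(\boldsymbol q,\boldsymbol p):\tilde{\boldsymbol q}(\boldsymbol p)=\boldsymbol r\}\tag{1}$$

times. Set $\Phi^{(0)}(x)=\Pi^{(0)}x$, and $\Phi^{(\ell)}(x)=\Pi^{(\ell)}\phi(x)$ for $\ell\ge1$. For $\ell\ge1$ we then have

$$\|\Phi^{(\ell)}(x)-\Phi^{(\ell)}(y)\|^2\le \operatorname{Lip}(\phi)^2\,C^{(\ell)}_{\rm patch}\,\|x-y\|^2.\tag{2}$$

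The filters $W^{(\ell)}_{ij}\sim\mathcal N(\Sigma^{(\ell)}/C^{(\ell)})$ and the scalar biases $b_i^{(\ell)}\sim\mathcal N(c_b^{(\ell)})$ are all independent, where $\Sigma^{(\ell)}$ is any covariance matrix indexed by $[\![\boldsymbol P^{(\ell)}]\!]$. Starting from $Z_j^{(0)}[\boldsymbol r,\alpha]=X_\alpha[j,\boldsymbol r]$, the network computes

$$Z_i^{(\ell+1)}=\sum_{j=1}^{C^{(\ell)}}\Phi^{(\ell)}\big(Z_j^{(\ell)}\big)W_{ij}^{(\ell)}+b_i^{(\ell)}\mathbf 1,\qquad i\in[\![C^{(\ell+1)}]\!].\tag{3}$$

The output of layer $\ell$ is $Z^{(\ell)}(\mathcal X)=(Z^{(\ell)}_j)_{j\in[\![C^{(\ell)}]\!]}$. Since the filters are independent, for deterministic matrices $A_j$ we have

$$\sum_{j}A_jW^{(\ell)}_{ij}\sim\mathcal N\Big(\frac1{C^{(\ell)}}\sum_jA_j\Sigma^{(\ell)}A_j^{\mathsf T}\Big).\tag{4}$$

### 1.3 Neural network Gaussian process

Let $Q^{(\ell)}(x)=\Phi^{(\ell)}(x)\,\Sigma^{(\ell)}\,\Phi^{(\ell)}(x)^{\mathsf T}$. With $G^{(\ell)}$ denoting a vector of law $\mathcal N(K^{(\ell)})$, the limiting kernels on $\mathcal X$ are defined for $\ell\ge1$ by

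$$K_0^{(1)}=\frac1{C^{(0)}}\sum_jQ^{(0)}\big(Z_j^{(0)}\big),\qquad K^{(\ell)}=K_0^{(\ell)}+c_b^{(\ell-1)}\mathbf 1\mathbf 1^{\mathsf T},\qquad K_0^{(\ell+1)}=\mathbb E\,Q^{(\ell)}\big(G^{(\ell)}\big).$$

The Gaussian limit $\mathcal G^{(\ell)}(\mathcal X)$ consists of $C^{(\ell)}$ independent copies of $G^{(\ell)}$. For $\ell\in[\![L-1]\!]$, put

$$\Delta^{(\ell)}=\phi(G^{(\ell)})\phi(G^{(\ell)})^{\mathsf T}-\mathbb E\big[\phi(G^{(\ell)})\phi(G^{(\ell)})^{\mathsf T}\big],\qquad C_{\rm ker}^{(\ell+1)}=\frac{\|\Delta^{(\ell)}\|_{L^2}}{\sqrt{\lambda_+\big(K_0^{(\ell+1)}\big)}}.\tag{5}$$

This constant is finite because $\phi$ grows at most linearly. For fixed convolution parameters, it is determined by $\phi$, $\mathcal X$ and $(\Sigma^{(m)},c_b^{(m)})_{m\le\ell}$. The constants (1) and (5) are those in equations (18) and (29) of Alesma (2026). Neither depends on $C^{(1)},\dots,C^{(L)}$.

## 2 Proof of the main theorem

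We need one lemma, which is proved in Section 2.1.

**Lemma 2.1.** Let $h\sim\mathcal N(A)$ and $\xi\sim\mathcal N(K)$ be independent vectors in a Euclidean space, where $K\succeq\lambda\,\mathrm{Id}$ for some $\lambda>0$. Set

$$R=(K-A)(K+A)^{-1}(\xi+h).$$

Then $h+R\sim\mathcal N(K)$ and $\mathbb E\|R\|^2\le\|K-A\|^2/\lambda$.

**Remark 2.1.** The proof reflects $\xi-h$ about its conditional mean given $\xi+h$. Reflection about a conditional mean is the overrelaxation move of Monte Carlo simulation (Adler, 1981; Creutz, 1987). Linear corrections of Gaussian samples are also standard in conditional simulation (see Doucet, 2010). In dimension one, the cost of our coupling is $(K-A)^2/(K+A)$, the triangular discrimination, whose comparison with $(\sqrt K-\sqrt A)^2$ is classical (Le Cam, 1986; see Liu, 2023, for matrix analogues). We therefore do not claim the resulting distance bound between Gaussian laws as new. We know of no earlier use of this coupling for neural networks.

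**Theorem 2.1** (Alesma, 2026)**.** For the network of Section 1.2, every finite family of inputs $\mathcal X$ and every $\ell\in[\![L]\!]$,

$$\mathcal W_2\big(Z^{(\ell)}(\mathcal X),\mathcal G^{(\ell)}(\mathcal X)\big)\le\sqrt{C^{(\ell)}}\sum_{m=1}^{\ell-1}\frac{\|\Sigma^{(m)}\|_{1,1}\,C_{\rm ker}^{(m+1)}\operatorname{Lip}(\phi)^{\ell-1-m}\prod_{t=m+1}^{\ell-1}\sqrt{C^{(t)}_{\rm patch}\|\Sigma^{(t)}\|_{\rm op}}}{\sqrt{C^{(m)}}}.\tag{6}$$

**Remark 2.2.** The original statement also assumes that $K_0^{(2)},\dots,K_0^{(L)}$ are nonzero, and leaves the verification of this condition open for mean pooling. Here a vanishing kernel contributes zero to (6), so no verification is needed.

*Proof of the main theorem.* For $\ell\in[\![L-1]\!]$ and $i\in[\![C^{(\ell+1)}]\!]$, take vectors $\xi_i^{(\ell)}\sim\mathcal N(K_0^{(\ell+1)})$, independent of each other and of the network parameters. Let $\mathcal F_\ell$ be generated by all the variables $W,b,\xi$ with superscript less than $\ell$.

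We construct $\mathcal F_\ell$-measurable vectors $G^{(\ell)}_j$, $j\in[\![C^{(\ell)}]\!]$, that are independent with law $\mathcal N(K^{(\ell)})$, and for which

$$e_\ell=\Big(\frac1{C^{(\ell)}}\sum_j\mathbb E\big\|Z_j^{(\ell)}-G_j^{(\ell)}\big\|^2\Big)^{1/2}$$

satisfies

$$e_1=0,\qquad e_{\ell+1}\le\operatorname{Lip}(\phi)\sqrt{C^{(\ell)}_{\rm patch}\|\Sigma^{(\ell)}\|_{\rm op}}\;e_\ell+\frac{\|\Sigma^{(\ell)}\|_{1,1}C_{\rm ker}^{(\ell+1)}}{\sqrt{C^{(\ell)}}}.\tag{7}$$

By the definition of $\mathcal W_2$, the left side of (6) is at most $\sqrt{C^{(\ell)}}\,e_\ell$. Iterating (7) then gives (6).

**Base case.** By (3) and (4), the channels $Z_j^{(1)}$ are independent with law $\mathcal N(K^{(1)})$. Take $G_j^{(1)}=Z_j^{(1)}$.

**Induction step.** Suppose that layer $\ell<L$ has been constructed. Write $n=C^{(\ell)}$ and $K=K_0^{(\ell+1)}$, and omit the superscript $(\ell)$ from all other symbols. Define

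$$h_i=\sum_{j=1}^n\Phi(G_j)W_{ij},\qquad \hat K=\frac1n\sum_{j=1}^nQ(G_j).$$

Then $\mathbb E\hat K=K$. Conditionally on $\mathcal F_\ell$, all the variables $h_i,\xi_i,b_i$ are independent, and $h_i\sim\mathcal N(\hat K)$ by (4).

If $v\in\ker K$, the nonnegative variable $v^{\mathsf T}\hat Kv$ has mean zero, so $\hat Kv=0$ almost surely. Applying this to a basis of $\ker K$, we may regard $K$ and $\hat K$ as operators on $E=(\ker K)^\perp$, and $h_i$ and $\xi_i$ as vectors in $E$. On this space $K\succeq\lambda_+(K)\,\mathrm{Id}$. Taking the inverse on $E$, set

$$R_i=(K-\hat K)(K+\hat K)^{-1}(\xi_i+h_i),\qquad G_i^{(\ell+1)}=h_i+R_i+b_i\mathbf 1.\tag{8}$$

(If $K=0$, then $h_i=0$; we take $R_i=0$, and the claims about it below are trivial.)

By Lemma 2.1, conditionally on $\mathcal F_\ell$ the vectors $G_i^{(\ell+1)}$ are independent with law $\mathcal N(K+c_b\mathbf 1\mathbf 1^{\mathsf T})=\mathcal N(K^{(\ell+1)})$. This joint conditional law is not random, so it is also their unconditional law. It remains to estimate the two terms in

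$$Z_i^{(\ell+1)}-G_i^{(\ell+1)}=\sum_{j=1}^nA_jW_{ij}-R_i,\qquad A_j=\Phi(Z_j)-\Phi(G_j).\tag{9}$$

**First term.** The matrices $A_j$ are $\mathcal F_\ell$-measurable. Using (4) conditionally, and then (2), we get

$$\mathbb E\Big\|\sum_jA_jW_{ij}\Big\|^2=\frac1n\sum_j\mathbb E\operatorname{tr}\big(A_j\Sigma A_j^{\mathsf T}\big)\le\frac{\|\Sigma\|_{\rm op}}n\sum_j\mathbb E\|A_j\|^2\le\operatorname{Lip}(\phi)^2C_{\rm patch}\|\Sigma\|_{\rm op}\,e_\ell^2.\tag{10}$$

**Second term.** The matrix $\hat K-K$ is the average of $n$ independent copies of the centred matrix $Q(G)-K$. Hence Lemma 2.1, again used conditionally, gives

$$\mathbb E\|R_i\|^2\le\frac{\mathbb E\|\hat K-K\|^2}{\lambda_+(K)}=\frac{\mathbb E\|Q(G)-K\|^2}{n\,\lambda_+(K)}.\tag{11}$$

By the definitions of $Q$ and $\Delta$,

$$Q(G)-K=\sum_{\boldsymbol p,\boldsymbol p'}\Sigma[\boldsymbol p,\boldsymbol p']\,\Delta_{\boldsymbol p\boldsymbol p'},\qquad \Delta_{\boldsymbol p\boldsymbol p'}[(\boldsymbol q,\alpha),(\boldsymbol q',\alpha')]=\Delta[(\tilde{\boldsymbol q}(\boldsymbol p),\alpha),(\tilde{\boldsymbol q}'(\boldsymbol p'),\alpha')].$$

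The strides are positive, so $\boldsymbol q\mapsto\tilde{\boldsymbol q}(\boldsymbol p)$ is injective for each $\boldsymbol p$. Thus $\Delta_{\boldsymbol p\boldsymbol p'}$ uses each entry of $\Delta$ at most once, and $\|\Delta_{\boldsymbol p\boldsymbol p'}\|\le\|\Delta\|$. It follows that $\|Q(G)-K\|\le\|\Sigma\|_{1,1}\|\Delta\|$, and (11) yields

$$\|R_i\|_{L^2}\le\frac{\|\Sigma\|_{1,1}\,C_{\rm ker}^{(\ell+1)}}{\sqrt n}.\tag{12}$$

**Combining the terms.** Apply Minkowski's inequality to (9), and insert (10) and (12). This bounds $\|Z_i^{(\ell+1)}-G_i^{(\ell+1)}\|_{L^2}$ by the right side of (7) for every $i$. The quadratic mean $e_{\ell+1}$ obeys the same bound. ∎

**Remark 2.3.** Stopping at (11) proves (6) with $\|\Sigma^{(m)}\|_{1,1}C_{\rm ker}^{(m+1)}$ replaced by

$$\big\|Q^{(m)}(G^{(m)})-K_0^{(m+1)}\big\|_{L^2}\Big/\sqrt{\lambda_+\big(K_0^{(m+1)}\big)},$$

and this version uses no property of $\Phi$ other than (2). We have padded with zeros after applying $\phi$, as the proof in Alesma (2026) does. Padding before applying $\phi$ gives $\Phi(x)=\phi(\Pi x)$, which can differ when $\phi(0)\ne0$. This map also satisfies (2), so the version just stated covers that convention too.

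### 2.1 Proof of Lemma 2.1

*Proof.* Let $Y=\xi+h$ and $U=\xi-h-R$. Independence of $\xi$ and $h$ gives

$$\mathbb E[YY^{\mathsf T}]=K+A,\qquad \mathbb E[(\xi-h)Y^{\mathsf T}]=K-A=\mathbb E[RY^{\mathsf T}].$$

The centred, jointly Gaussian vectors $U$ and $Y$ are therefore uncorrelated, hence independent. Consequently $(Y,U)$ and $(Y,-U)$ have the same law. Since $R$ is a function of $Y$, so do

$$\tfrac12(Y+R+U)=\xi\qquad\text{and}\qquad\tfrac12(Y+R-U)=h+R.$$

Finally, all eigenvalues of $K+A$ are at least $\lambda$, so

$$\mathbb E\|R\|^2=\operatorname{tr}\big((K-A)(K+A)^{-1}(K-A)\big)\le\|K-A\|^2/\lambda.\qquad∎$$

## Conclusion

The bound of Alesma (2026), with its explicit constants, follows from the coupling (8) and two second-moment computations. The coupling rests only on the symmetry of centred Gaussian laws and on the independence of uncorrelated jointly Gaussian vectors. It replaces the triangle, convolution and convexity inequalities for $\mathcal W_2$, the square-root bound between Gaussian laws, and the van Hemmen–Ando inequality.

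Two limitations of the original result remain.

1. The rate is $n^{-1/2}$ and the constant involves $\lambda_+$. The argument does not give the faster rate that Trevisan (2023) proves under non-degeneracy.
2. The filters must be Gaussian and independent between layers. For weights shared between layers, see Agazzi, Mosig García, and Trevisan (2026).
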